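# A Hardness Threshold for Multicast Pricing with Nearly Uniform Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A service provider posts a price to each user of a multicast tree, knowing only the distributions of their utilities, and wants to maximize expected profit. Mehta, Shenker and Vazirani showed that a fixed point iteration finds the optimum prices if utilities are uniform on $[0,1]$ and every path costs at most a constant $D<1$. They left the complexity of the general problem open. We prove that it is NP-hard for i.i.d. utilities uniform on $\{0,1/N,\dots,(N-1)/N\}$, with $N$ given in binary, and that their bound on $D$ is the threshold. For every constant $D<1$, an exact optimum can be found in polynomial time. For every constant $D>1$, it is NP-hard to approximate the optimum prices within some constant, even on trees of depth three. For $D>2$, it is NP-hard to decide whether any profit can be made. The hardness results also hold for a family of smooth distributions with increasing hazard rate and density arbitrarily close to uniform.

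## 1 Introduction

We study the complexity of posting prices for a multicast transmission. The provider sits at the root of a tree whose edges have costs, and every other node holds one user. The users' utilities are drawn independently from known distributions. Each user is quoted a price and buys if her utility is at least that price. The provider collects the accepted prices and pays for every edge that lies above a buyer. The task is to choose the prices that maximize expected profit.

The problem is due to Mehta, Shenker and Vazirani [MSV03]. They showed that optimum prices are a fixed point of coordinatewise optimization. They also proved that this iteration converges geometrically for exponential and for uniform utilities, provided the paths are cheap. For utilities uniform on $[0,1]$, their condition says that all paths from the root cost at most a constant $D<1$. They asked whether the iteration always reaches an optimum (their Question 1) and whether some other method does so quickly (their Question 2). They also left open whether the problem is solvable in polynomial time for nice distributions. We know of no earlier hardness result for it.

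Several related pricing problems are known to be hard. Pricing items for a unit-demand buyer is NP-hard, even with identical distributions [CDPSY14]. Hardness caused by implicitly described distributions and by square roots appears in [DDT12]. Pricing with externalities is hard on general graphs, even for uniform values [FKLP13, EEF17]. Our problem has more structure than these. Its network is a tree, and its objective is supermodular, so it is easy when each user has an explicit list of possible prices.

The closest work in technique concerns monotone systems with rounding. Lagarias [Lag85] proved that simultaneous Diophantine approximation is NP-hard. Eisenbrand and Rothvoß [ER08] used Diophantine approximation to show that a fixed point problem in real-time scheduling is NP-hard. We take the same source of hardness. In their problem, however, every task has its own period, whereas our users all have the same distribution. The different periods must therefore be created by the edge costs. We do this by building a tree whose fixed point is only barely stable. The profit is then almost constant along a curve of pricings, and along this curve the users' prices move at slightly different speeds that we control.

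**Results:** Let the utilities be i.i.d. uniform on $\{0,1/N,\dots,(N-1)/N\}$, with $N$ in binary. Equivalently, let them be uniform on $[0,1]$ and require prices to be multiples of $1/N$. Let $D$ be a constant bound on the path costs.

- If $D<1$, an exact optimum can be found in polynomial time.
- If $1<D\le2$, it is NP-hard to approximate the optimum prices within any constant $\epsilon<\frac{D-1}{4(3-D)}$. At $D=2$ this covers every $\epsilon<1/4$. That is best possible, since quoting $3/4$ to everybody achieves $\epsilon=1/4$.
- If $D>2$, it is NP-hard to decide whether the optimum profit is positive. So unless P = NP, no polynomial time algorithm guarantees any positive fraction of it.

Both hardness results use trees of depth three. They also hold for smooth, nearly uniform distributions that satisfy the standing assumptions of [MSV03]. Unless P = NP, this answers their Question 2 in the negative. For continuous uniform distributions on intervals that may differ between users, we prove a weaker statement: deciding whether the optimum profit is positive is as hard as comparing a sum of square roots with an integer.

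Section 2 describes the profit function and the distributions. Section 3 builds a star whose optimum profit is hard to compute. Section 4 amplifies this and gives the theorems.

## 2 The Expected Profit and the Distributions

Let $c_v\ge0$ be the cost of the edge above user $v$, a rational number given in binary. Let $T_v$ be the set of users in the subtree of $v$, including $v$. For a price vector $\mathbf p$, let $q_i=\Pr[u_i<p_i]$ be the probability that user $i$ rejects. By linearity of expectation, the expected profit is
$$\Pi(\mathbf p)=\sum_i p_i(1-q_i)-\sum_v c_v\Big(1-\prod_{j\in T_v}q_j\Big).\tag{1}$$
Except in Theorem 9, utilities and prices lie in $[0,1]$.

**Definition 1** *An* $\epsilon$-approximation *is a vector that is within $\epsilon$ of some optimum price vector in every coordinate.*

For the uniform distribution $U$ on $[0,1]$ we have $p_i=q_i$, and we write the profit as $\Pi_U(\mathbf q)$. As in Lemma 1 of [MSV03], its dependence on a single coordinate $q_i$ is
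$$(1-q_i)(q_i-z_i)+\text{const},\qquad z_i=\sum_{v:\,i\in T_v}c_v\prod_{j\in T_v\setminus\{i\}}q_j.\tag{2}$$
The relatively optimum value of $q_i$ is therefore $\min\{1,(1+z_i)/2\}$. Moving $q_i$ to this value raises $\Pi_U$ by at least the square of the distance moved.

Fix a rational constant $0<a\le1/20$. The *grid* is the set of multiples of $1/N$, and $\|x\|$ is the distance from $x$ to the nearest integer.

**Definition 2** *$U_N$ is the uniform distribution on $\{0,1/N,\dots,(N-1)/N\}$. $S_N$ is the distribution on $[0,1]$ with quantile function*
$$q\mapsto q-\frac{a\sin^2(\pi Nq)}{4N^2(1-q)},$$
*extended continuously to $q=1$.*

The distribution $U_N$ allows occasional ties between two best prices, which [MSV03] exclude by assumption. We include $S_N$ to show that hardness does not depend on atoms or ties. The next lemma is proved in Appendix A.

**Lemma 1** *$S_N$ has an analytic density with values in $[1-3a,1+3a]$ and an increasing hazard rate. For a single user served at cost $c$, the best price in $[0,1]$ is unique and nondecreasing in $c$.*

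Under both $U_N$ and $S_N$, a grid price $p$ is rejected with probability exactly $p$, so $|p_i-q_i|\le1/N$ always. Since $|\sin\pi x|\ge2\|x\|$, both distributions satisfy
$$\Pi(\mathbf p)=\Pi_U(\mathbf p)\ \text{ for grid vectors }\mathbf p,\qquad \Pi(\mathbf p)\le\Pi_U(\mathbf q)-\frac a{N^2}\sum_i\|Nq_i\|^2\ \text{ for all }\mathbf p.\tag{3}$$
The reduction uses nothing else about the distributions.

## 3 A Hard Star

### 3.1 A Diophantine Problem

We reduce from the following theorem of Håstad [Hås01]. Consider a system of $m$ linear equations modulo 2 in variables $x_1,\dots,x_r$, with three variables per equation. For every constant $\delta\in(0,1/4)$, it is NP-hard to distinguish systems in which some assignment violates at most $\delta m$ equations (*yes-instances*) from those in which every assignment violates at least $(1/2-\delta)m$ (*no-instances*).

We take $\delta=a/8000$ and assume $3\le r\le3m$. By repeating equations we may assume that $m$ is large, and all asymptotic notation refers to $m\to\infty$. Put
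$$B=2m,\qquad L=B^{r+1}\ge16m^4,\qquad N=L^{10},\qquad \Gamma=\delta m/N^2.$$
For each equation $x_{j_1}+x_{j_2}+x_{j_3}\equiv\eta$, with $\eta\in\{0,1\}$, form five pairs:
$$(0,0),\quad(2B^{j_1},0),\quad(2B^{j_2},0),\quad(2B^{j_3},0),\quad(B^{j_1}+B^{j_2}+B^{j_3},\ \eta/2).$$
List all the pairs as $(\ell_i,\beta_i)$ for $i=1,\dots,5m$, and note that $\ell_i\le L$. The $m$ indices with $\ell_i=0$ are called *anchors*. Define
$$\Lambda(t,\tau)=\sum_{i=1}^{5m}\|t+\ell_i\tau+\beta_i\|^2 .$$

**Lemma 2** *In a yes-instance there is $\tau^*\in[0,1]$ such that $\Lambda(t,\tau)\le\delta m/4+o(1)$ whenever $t$ is an integer and $|\tau-\tau^*|\le1/L$. In a no-instance, $\Lambda(t,\tau)\ge m/300$ for all real $t,\tau$.*

**Proof:** Given an assignment that violates at most $\delta m$ equations, let $\tau^*=\sum_j x_j/(2B^j)$. Since $B$ is even, $B^j\tau$ is within $2/B$ of $x_j/2$ modulo 1. The last term of a violated equation is at most $1/4$, and every other term of $\Lambda$ is at most $(6/B)^2$. This proves the first claim.

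For the second, choose $x_j\in\{0,1\}$ to minimize $\|B^j\tau-x_j/2\|$. Suppose the five terms of some equation are all less than $1/100$. Then $\|t\|<1/10$. For each variable $j$ of the equation, $\|2B^j\tau\|<1/5$, so $\|B^j\tau-x_j/2\|<1/10$. The last term now gives
$$\|(x_{j_1}+x_{j_2}+x_{j_3}+\eta)/2\|<\tfrac15+\tfrac3{10}=\tfrac12,$$
so the equation is satisfied. At least $m/3$ equations are violated, and each contributes at least $1/100$. $\square$

### 3.2 The Construction

The star has a *hub*, user $0$, joined to the root by an edge of cost $\gamma$. It has leaves $1,\dots,5m$, joined to the hub by edges of cost $c_i$. Since the hub's edge is accounted for by $\gamma$, we put $c_0=0$. With $Q(\mathbf q)=\prod_{i=0}^{5m}q_i$, the profit under $U$ is
$$\Pi_U(\mathbf q)=\sum_{i=0}^{5m}(1-q_i)(q_i-c_i)+\gamma Q(\mathbf q)-\gamma .$$

We first choose a base pricing $\mathbf b$, and then choose costs that make it optimum under $U$. For the leaves let
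$$b_i=1-\ell_i/L^3-\beta_i/N=1-O(L^{-2}).$$
For $b_0\in[1/2,1]$, put $w_0=2b_0^2-b_0$ and consider the sum $\sum_{i=0}^{5m}w_0/(2b_i^2+w_0)$. As a function of $b_0$ it increases from $0$ to more than $1$, with derivative $O(m)$. By binary search, take $b_0$ to be the largest grid point at which it is at most 1. Then
$$1-O(m/N)\ \le\ \sum_{i=0}^{5m}\frac{w_0}{2b_i^2+w_0}\ \le\ 1.\tag{4}$$
This is the condition that makes the fixed point barely stable. Finally set
$$c_i=2b_i-1-w_0/b_i,\qquad \gamma=w_0/Q(\mathbf b),\qquad V=\Pi_U(\mathbf b).$$
The formula for $c_i$ agrees with $c_0=0$. All these numbers are rational and can be computed in polynomial time.

Each leaf contributes $(1+o(1))w_0/(2+w_0)$ to the sum in (4), and the hub contributes at most $2w_0$. Therefore
$$w_0=\frac{2/5+o(1)}m,\qquad Q(\mathbf b)=\frac12+o(1),\qquad w_0\le\gamma\le\frac1m.$$
The leaf costs satisfy $1-c_i=2(1-b_i)+w_0/b_i=(1+o(1))w_0$. In particular they lie in $(0,1)$.

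### 3.3 The Profit as a Function of One Variable

For $0<w\le\gamma$, let $g_i(q,w)=(1-q)(q-c_i)+w\ln q$. Since $\ln x\le x-1$, every $\mathbf q$ with positive coordinates satisfies
$$\Pi_U(\mathbf q)\ \ge\ \sum_i g_i(q_i,w)+w-w\ln(w/\gamma)-\gamma,\quad\text{with equality at }w=\gamma Q(\mathbf q).\tag{5}$$
The second derivative of $g_i$ in $q$ is $-2-w/q^2$. The maximizer of $g_i$ over $q>0$ is
$$P_i(w)=\tfrac14\Big(1+c_i+\sqrt{(1+c_i)^2+8w}\Big)\ \ge\ \tfrac12,$$
the positive root of $2P^2-(1+c_i)P-w$. Its maximizer over $(0,1]$ is $\hat P_i=\min\{1,P_i\}$. We have
$$P_i(w_0)=b_i,\qquad P_i'=\frac{P_i}{2P_i^2+w},\qquad |P_i''|\le4,$$
and $P_i(w)<1$ exactly when $w<1-c_i$. Let $G(w)$ be the right side of (5) at $q_i=\hat P_i(w)$. Then $G(w_0)=V$.

**Lemma 3** *The function $G$ satisfies:*

*(i) $V-G(w)\ge(w_0-w)^3$ for $0<w\le w_0$;*

*(ii) $V-G(w)\ge m(w-w_0)^2/16$ for $w_0\le w\le\gamma$;*

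*(iii) $V-G(w)=O\big(m^2(w_0-w)^2/N+m^2(w_0-w)^3\big)$ for $w_0/2\le w\le w_0$.*

*In particular, $V$ is the maximum of $\Pi_U$ on the star.*

**Proof:** Differentiating gives $G'(w)=\sum_i\ln\hat P_i(w)-\ln(w/\gamma)$, so $G'(w_0)=0$. Except at finitely many points,
$$-G''(w)=\frac{1-E(w)}w,\qquad E(w)=\sum_{i:\,P_i(w)<1}e_i(w),\qquad e_i=\frac w{2P_i^2+w}.$$
From the formula for $P_i$ we get $e_i'=2(1+c_i)\big((1+c_i)^2+8w\big)^{-3/2}$, which lies in $[1/3,2]$ for $w\le\gamma$.

For $w<w_0$, every user appears in $E$. By (4),
$$\tfrac53m(w_0-w)\ \le\ 1-E(w)\ \le\ O\big(m/N+m(w_0-w)\big).$$
The left inequality gives $-G''\ge6(w_0-w)$. The right one gives $-G''=O(m^2/N+m^2(w_0-w))$ when $w\ge w_0/2$. Integrating twice proves (i) and (iii).

For $w>w_0$, the anchors do not appear in $E$, since they have $b_i=1$. Any other leaf appears only if $w<1-c_i=(1+o(1))w_0$, and it then contributes at most $w/(2b_i^2)\le(1/5+o(1))/m$. There are $4m$ such leaves, and the hub contributes at most $2\gamma$. Thus $E\le7/8$ and $-G''\ge1/(8\gamma)\ge m/8$, which proves (ii).

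The last claim follows from the equality case of (5) and continuity. $\square$

We now rescale $w$ by setting
$$t=\frac{N(w_0-w)}{2+w_0},\qquad \kappa=\frac{2-w_0}{2+w_0}\in[1/2,1].$$

**Lemma 4** *For $-1\le t\le L^{7/2}$ and every leaf $i$,*
$$\|NP_i(w)\|=\|t+\ell_i\,\kappa t/L^3+\beta_i\|+O(L^{-1/2}).$$

**Proof:** Let $\nu(x)=x/(2x^2+w_0)$. Then $P_i'(w_0)=\nu(b_i)$, and $t=N\nu(1)(w_0-w)$. Taylor's theorem gives
$$N(1-P_i(w))=L^7\ell_i+\beta_i+t\,\nu(b_i)/\nu(1)+O(t^2/N).$$
Since $-\nu'(1)/\nu(1)=\kappa$, we have $\nu(b_i)/\nu(1)=1+\kappa\ell_i/L^3+O(L^{-4})$. The total error is $O(|t|L^{-4}+t^2/N)=O(L^{-1/2})$, and $L^7\ell_i$ is an integer. $\square$

**Lemma 5** *Let the utilities come from $U_N$ or from $S_N$. In a yes-instance, some grid pricing of the star earns at least $V-\Gamma$. In a no-instance, every pricing earns at most $V-5\Gamma$.*

**Proof:** *Yes-instances.* Take $\tau^*$ from Lemma 2 and let $t=\lfloor L^3\tau^*/\kappa\rfloor$. Then $0\le t\le2L^3$ and $|\kappa t/L^3-\tau^*|\le1/L$. Let $w$ correspond to $t$, and let $p_i\in[1/2,1]$ be the grid point nearest to $P_i(w)$. On $[1/2,1]$, the second derivative of $g_i$ is at least $-4$. So (3) and (5) give
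$$N^2(V-\Pi(\mathbf p))\le N^2(V-G(w))+2\sum_{i=0}^{5m}\|NP_i(w)\|^2.$$
By Lemma 3(iii), the first term is $O(m^2(t^2+t^3)/N)=O(m^2/L)=o(1)$. In the sum, the hub contributes at most $1/4$. By Lemmas 2 and 4, the leaves contribute at most $\delta m/4+o(m)$. The right side is therefore at most $\delta m$.

*No-instances.* We bound the right side of the inequality in (3). It is continuous in $\mathbf q$, so we may assume that all $q_i$ are positive. Put $w=\gamma Q(\mathbf q)$. By (5) and concavity,
$$\Pi_U(\mathbf q)\le G(w)-\sum_i(q_i-\hat P_i(w))^2.$$
The triangle inequality gives $N^2(q-P)^2+a\|Nq\|^2\ge\frac a2\|NP\|^2$ for all $q$ and $P$. Hence
$$N^2(V-\Pi(\mathbf p))\ \ge\ N^2(V-G(w))+\frac a2\sum_{i=1}^{5m}\|N\hat P_i(w)\|^2.\tag{6}$$
We show that the right side is at least $5\delta m=am/1600$.

If $t>L^{7/2}$, Lemma 3(i) shows that the first term is at least $8t^3/N\ge m$. If $t<0$, Lemma 3(ii) shows that it is at least $mt^2/4$, which suffices when $t<-1$.

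There remains the range $-1\le t\le L^{7/2}$. For $t\ge0$, every leaf has $\hat P_i=P_i$. For $-1\le t<0$, this still holds for the non-anchors, because $w-w_0\le3/N<2(1-b_i)\le1-c_i-w_0$. The anchors then contribute $m\|t\|^2$ to $\Lambda$, and the first term of (6) is at least a quarter of this. In both cases, Lemmas 4 and 2 bound the right side of (6) from below by
$$\frac a4\Lambda(t,\kappa t/L^3)-o(m)\ \ge\ \frac{am}{1200}-o(m)\ \ge\ \frac{am}{1600}.\qquad\square$$

## 4 The Threshold

### 4.1 Path Costs Above One

The gap in Lemma 5 is exponentially small. To turn it into a constant change in one price, we place the star in a tree that has two competing, nearly tied pricings.

Fix a rational constant $C\in(0,1]$. Join a new user $s$ to the root by an edge of cost $C$, and attach the hub's edge to $s$ instead of the root. From now on, $\Pi^{\rm star}$ and $\Pi_U^{\rm star}$ denote the profits of the star alone, and $Q$ is still the product over the star. Under $U$, the profit of the new tree is
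$$W=A+Cq_sQ,\qquad\text{where }A=q_s(1-q_s)-C+\Pi_U^{\rm star}.$$
Let $R_0=\max A=1/4-C+V$, let $R_1=\max W$, and let $\Delta=R_1-R_0$. Clearly $\Delta\le1$. Evaluating $W$ at $q_s=1/2$ and $\mathbf b$ shows that $\Delta\ge C/6$.

**Lemma 6** *If $W(\mathbf q)\ge R_1-O(N^{-2})$, then $q_s\ge1/(2-C)-o(1)$. The number $R_1$ is rational and computable in polynomial time, and some grid vector attains $R_1-O(N^{-2})$. If $C=1$, then $R_1=0$.*

**Proof:** Suppose $W(\mathbf q)\ge R_1-\xi^2$, where $0\le\xi=O(1/N)$. By (2), every coordinate is within $\xi$ of its relatively optimum value. In particular $q_s\ge1/2-\xi$.

Replacing the star's coordinates by $\mathbf b$ raises $W$ by at least $Cq_s(Q(\mathbf b)-Q(\mathbf q))$. This gain is at most $\xi^2$, so $Q(\mathbf q)\ge1/3$. Every leaf therefore has
$$z_i\ge c_i+Cq_sQ(\mathbf q)\ge c_i+C/7>1,$$
and hence $q_i\ge1-\xi$. The product over the leaves is thus $1-o(1)$. Now (2) gives
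$$q_s\ge(1+Cq_0)/2-o(1),\qquad q_0\ge(1+Cq_s)/2-o(1),$$
and the first claim follows.

Taking $\xi=0$ shows that every maximizer of $W$ has all leaves at 1. So $R_1$ is the maximum over $[0,1]^2$ of the concave quadratic
$$q_s(1-q_s)+(1-q_0)(q_0-\gamma)-C(1-q_sq_0).$$
For $C<1$, its stationary point is rational and tends to $(\frac1{2-C},\frac1{2-C})$, which is interior. Rounding this point to the grid loses $O(N^{-2})$. For $C=1$, put $x=1-q_s$ and $x'=1-q_0$. The quadratic becomes $-x^2-x'^2+xx'-\gamma x'$, whose maximum is $0$, attained at the grid point $q_s=q_0=1$. $\square$

**Theorem 7** *Let the utilities be i.i.d. from $U_N$, or i.i.d. from $S_N$, with $N$ given in binary. Consider trees of depth three in which every path from the root costs at most a constant $D$.*

*(a) If $1<D\le2$, then finding an $\epsilon$-approximation is NP-hard for every constant $\epsilon<\frac{D-1}{4(3-D)}$.*

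*(b) If $D>2$, then deciding whether the optimum profit is positive is NP-hard.*

**Proof:** We complete the tree by adding further leaves under $s$. Let $y$ be the largest grid point not exceeding $\lceil\log_2N\rceil^{-2}$. Choose grid points $0<y_j\le y$ such that $Y=\sum_jy_j^2$ satisfies
$$\Delta+3\Gamma-N^{-2}<Y\le\Delta+3\Gamma.$$
This can be done greedily, always taking the largest admissible value. The value $y$ is used $O(\log^4N)$ times. After that, each step reduces a remainder $\rho N^{-2}$, where $\rho\ge1$, to at most $\min\{2\sqrt\rho,\rho-1\}N^{-2}$. So $O(\log N)$ further steps suffice.

For each $j$, join a new leaf to $s$ by an edge of cost $1-2y_j$. The resulting tree has depth three and polynomial encoding length, and its paths cost at most $1+C+1/m$.

Let $Z$ be the product of the rejection probabilities of the new leaves. Under $U$, the revenue from such a leaf minus the cost of its own edge is $(1-q)(q-1+2y_j)$. This is at most $y_j^2$, with equality at $q=1-y_j$. It is also at most $2y(1-q)$. Together the new leaves therefore contribute at most $\min\{Y,\,2y\ln(1/Z)\}$.

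Call a pricing *on* if $Z<N^{-3}$ and *off* otherwise. An on pricing satisfies
$$\Pi(\mathbf p)\le\tfrac14-(q_s-\tfrac12)^2-C+\Pi^{\rm star}(\mathbf p)+Y+N^{-3}.\tag{7}$$
For an off pricing, convexity gives $\ln(1/Z)\le4(1-Z)\ln N$. As $y\ln N\to0$, the new leaves contribute at most $(1-Z)\Delta/2$. The rest of the profit is at most $A+Cq_sQZ=ZW+(1-Z)A$, and $A\le R_1-\Delta$. Hence an off pricing satisfies
$$\Pi(\mathbf p)\le R_1-Z\,(R_1-W(\mathbf q))-(1-Z)\Delta/2\ \le\ R_1.\tag{8}$$

*Yes-instances.* Price $s$ at $1/2$, the star as in Lemma 5, and the new leaves at $1-y_j$. This earns at least $R_0-\Gamma+Y\ge R_1+\Gamma$. By (8), every optimum pricing is on. Since $\Pi^{\rm star}\le V$, inequality (7) gives $(q_s-1/2)^2\le\Gamma+N^{-3}$. So every optimum has $p_s=1/2+o(1)$.

*No-instances.* By Lemma 5 and (7), an on pricing earns at most $R_0-5\Gamma+Y+N^{-3}\le R_1-\Gamma$. On the other hand, the grid vector of Lemma 6, with the new leaves priced at 1, earns $R_1-O(N^{-2})$. This is larger, because $N^2\Gamma\to\infty$. So every optimum pricing is off. Then (8) gives $1-Z=O(N^{-2})$ and $R_1-W(\mathbf q)=O(N^{-2})$. By Lemma 6, every optimum has $p_s\ge1/(2-C)-o(1)$.

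The two values $1/2$ and $1/(2-C)$ differ by $C/(2(2-C))$. For (a), choose $C<D-1$ with $\epsilon<C/(4(2-C))$. The $s$-coordinate of any $\epsilon$-approximation then distinguishes the two cases. For (b), choose $C=1$, so that $R_1=0$. The optimum profit is at least $\Gamma$ in a yes-instance and is $0$ in a no-instance. $\square$

Under $U_N$, replacing a grid price $p<1/2$ by $1-p$ preserves the revenue and does not raise the cost. So some optimum has all prices in $[1/2,1]$, and the constant vector $3/4$ is a $1/4$-approximation. Part (a) is therefore tight at $D=2$. Also, (1) evaluates any rational pricing exactly under $U_N$, so part (b) rules out every multiplicative guarantee on the profit, unless P = NP.

### 4.2 Path Costs Below One

The next theorem shows that Theorem 7 needs both its large $N$ and its expensive paths. It combines the contraction argument of [MSV03] with submodular function minimization, and is proved in Appendix B.

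**Theorem 8** *Let the utilities be i.i.d. from $U_N$. On any tree, an exact optimum can be found in time polynomial in the input length and $N$. If every path costs at most $D<1$, it can be found in time polynomial in the input length and $1/(1-D)$.*

### 4.3 Continuous Uniform Distributions

Under $U$ itself, the iteration of [MSV03] already fails at $D=1$. Join one user to the root at cost 1, and join three more to her at cost 0. Started from infinite prices, the iteration stops at the all-ones vector, which earns nothing. Quoting $2/3$ to all four users earns $7/81$.

For arbitrary algorithms we have the following result, proved in Appendix C. The square-root sum problem [GGJ76] asks whether $\sum_j\sqrt{A_j}>K$, for integers given in binary. No polynomial time algorithm for it is known.

**Theorem 9** *Suppose each user's utility is uniform on an interval with rational endpoints, which may differ between users. Then the square-root sum problem reduces in polynomial time to deciding whether the optimum profit is positive.*

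## 5 Discussion

For discrete uniform utilities, the range of path costs in which the fixed point method was shown to work is, apart from its endpoint, the whole range in which the problem is tractable, unless P = NP. For the smooth distributions $S_N$, no change of numerical method can give a polynomial time guarantee for any $D>1$, under the same assumption.

Our hard instances need an exponentially large $N$, as Theorem 8 shows, and their two competing pricings differ in profit by an exponentially small amount. They do not rule out good additive approximations of the profit. What they rule out is approximating the prices, which is the goal set in [MSV03], and approximating the profit multiplicatively.

We have not settled the case $D=1$ for $U_N$, and we have not treated exponential utilities. Nor does Theorem 7 apply when all utilities come from $U$ exactly and prices are arbitrary real numbers. It would be interesting to extend Theorem 9 to that case.

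## A Proof of Lemma 1

Put $\psi(u)=\frac14\sin^2\pi u$ and $\chi(u)=\psi(u)/u$, which is an entire function. We have $|\psi''|\le\pi^2/2<5$. Since $\chi'(u)=\int_0^1\theta\,\psi''(\theta u)\,d\theta$, we also have $|\chi'|<5/2$.

The price accepted with probability $x=1-q$ is $p=1-x-a\chi(Nx)/N$. So the density is $1/(1+a\chi'(Nx))$, which lies in $[1-3a,1+3a]$.

The reciprocal of the hazard rate is $x(1+a\chi'(Nx))$. Its derivative in $x$ is $1+a(\psi''-\chi')(Nx)>0$. Hence the hazard rate increases with the price.

The revenue is $x(1-x)-a\psi(Nx)/N^2$, with second derivative at most $-2+5a<0$. Revenue minus $cx$ therefore has a unique maximizer $x\in[0,1]$, which is nonincreasing in $c$. The corresponding price is nondecreasing in $c$. $\square$(Lemma 1)

## B Proof of Theorem 8

Rounding a price up to the grid does not change its rejection probability under $U_N$. It therefore suffices to maximize $\Pi_U$ over grid vectors. The mixed second derivatives of $\Pi_U$ are nonnegative, so it is supermodular. A supermodular function on a product of explicitly listed finite chains can be maximized in polynomial time, by submodular minimization over a ring family [GLS88] (see also [Bac19]). This proves the first claim.

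For the second, put $\rho=(1-D)/2$ and $\Phi_i=(1+z_i)/2$. Each $\Phi_i$ is a polynomial with nonnegative coefficients, and $\Phi_i(\mathbf 1)\le1-\rho$. So for $\mathbf x,\mathbf y$ in the unit cube and $\lambda\in[0,1]$, monotonicity and convexity in $\lambda$ give
$$\mathbf x\le(1-\lambda)\mathbf y+\lambda\mathbf 1\quad\Longrightarrow\quad\Phi_i(\mathbf x)\le(1-\lambda)\Phi_i(\mathbf y)+\lambda(1-\rho).\tag{9}$$

Suppose that $\mathbf x$ and $\mathbf y$ are each within $\xi$ of their image under $\Phi$, in every coordinate. Take the least $\lambda\ge0$ for which the premise of (9) holds. If $\lambda>0$, the premise is an equality in some coordinate $i$, and (9) gives $x_i-\xi\le x_i+\xi-\lambda\rho$. So $\lambda\le2\xi/\rho$. By symmetry, $\|\mathbf x-\mathbf y\|_\infty\le2\xi/\rho$.

By (2), an optimum $\mathbf p^*$ under $U$ is a fixed point of $\Phi$, and an optimum grid vector is within $1/(2N)$ of its image. Every optimum grid vector is therefore within $1/(\rho N)$ of $\mathbf p^*$.

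To locate $\mathbf p^*$, iterate $\Phi$ from $\mathbf 1$, rounding up to multiples of $\zeta=1/\lceil2N/\rho^2\rceil$. The iterates stay at least $\mathbf p^*$. Apply (9) with $\mathbf y=\mathbf p^*$, and use $\rho\le1-p_i^*\le1$. Each step replaces the least admissible $\lambda$ by at most $(1-\rho)\lambda+\zeta/\rho$. After $O(\rho^{-1}\log 2N)$ steps, we know $\mathbf p^*$ to within $1/N$.

This leaves $O(1/\rho)$ candidate prices for each user, and supermodular maximization finds the best combination. $\square$(Theorem 8)

## C Proof of Theorem 9

Obtaining square roots from a monotone polynomial system is an idea of [EY09]. We may assume that every $A_j\ge2$.

For an integer $A\ge2$, let $k=(A-1)^2/2$ and $c=1-1/A$. Take three users uniform on $[0,k]$. One hangs from an edge of cost $kc$, and the other two are joined to her at cost 0. After scaling by $k$, (2) shows that an optimum has $q_i\ge1/2$ and $2q_i^2-q_i=cq_1q_2q_3$ for each $i$. So the $q_i$ share a common value $q$, with $cq^2-2q+1=0$. This gives $q=\sqrt A/(\sqrt A+1)$. The optimum profit of the three users is
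$$k\big(1-c-(1-q)^2\big)=\sqrt A+\frac{1-3A}{2A}>0.$$

Form one such triple for each $A_j$, and let $P$ be the sum of their optimum profits. Put $\theta=K+\sum_j(1-3A_j)/(2A_j)$. We must decide whether $P>\theta$, and we may assume $\theta>0$.

Let $H$ be the sum of the largest possible utilities of all users in the triples, and let $M=2(H+\theta)+4$. Add two users uniform on $[M,M+1]$. Join the first to the root at cost $2M+\theta$, and join the second to the first at cost 0. Hang all the triples from the first.

We may assume that every price lies in its user's interval. Let $q,q'$ be the rejection probabilities of the two new users, and let $Q$ be the probability that everybody rejects. Then $q+q'\ge2\sqrt Q$. The two new users yield revenue
$$(1-q)(M+q)+(1-q')(M+q')\ \le\ \min\big\{2M-2(M-1)\sqrt Q,\ \ 2(M+1)(1-\sqrt Q)\big\}.$$

If $\sqrt Q\le1/2$, the first bound shows that the profit is at most
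$$P-\theta-(M-2-\theta/2)\sqrt Q\le P-\theta.$$
The value $P-\theta$ is attained with $q=q'=0$ and optimum prices in the triples.

If $\sqrt Q>1/2$, then $1-\sqrt Q\le\frac23(1-Q)$, and the triples yield revenue at most $H(1-Q)$. The second bound shows that the profit is at most
$$(1-Q)\big(H+\tfrac43(M+1)-2M\big)\le0.$$
The value 0 is attained by selling to nobody.

The optimum profit is therefore $\max\{0,P-\theta\}$, which is positive exactly when $\sum_j\sqrt{A_j}>K$. $\square$(Theorem 9)
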